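# Risk-Averse Inference-Time Alignment Reduces to Risk-Neutral Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a diffusion model against tail risk is a nonconvex problem, and its known guarantees deteriorate exponentially with the cost range and the risk level. We show that it has a black-box reduction to ordinary risk-neutral alignment. Let $q$ be the pretrained model and $p$ its risk-neutral alignment. For every law-invariant coherent risk measure, including CVaR at any level, every optimal KL-regularized policy can be obtained from $p$ by rejection sampling with $K\le 3(1+\mathrm{KL}(p\|q))$ proposals on average. The number $\log K$ is exactly the price of risk aversion in units of the temperature. An acceptance rule within $\varepsilon$ of the global optimum can be learned from $O(K\varepsilon^{-2}\log(2K/\delta))$ risk-neutral samples. These results allow unbounded costs and finite-particle samplers, and require no threshold regularization or risk-adjusted value functions. We prove matching lower bounds for sampling and, at fixed confidence, for learning. Coherence matters: for convex risk measures the overhead can be exponential.

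## 1 Introduction

Inference-time alignment adapts a frozen diffusion model to a cost function by changing how the model is sampled [4, 5]. Its standard objective is the expected cost plus a Kullback–Leibler (KL) penalty at temperature $\alpha$. When rare failures matter, the expectation should give way to a risk measure such as Conditional Value-at-Risk (CVaR).

Liang and Yu [1] developed this idea for a mixture of the mean and CVaR, with weight $\lambda$ and level $\beta$. They optimize a scalar threshold and then guide the sampler with risk-adjusted value functions. The threshold problem is nonconvex, so their general guarantee concerns a quadratically regularized surrogate. It assumes costs in a bounded interval $[l,u]$, realizable value functions, and exact resampling. Its error bound contains the factor
$$\exp\Big(\frac{u-l}{\alpha}\Big(1-\lambda+\frac{\lambda}{1-\beta}\Big)\Big),$$
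which equals $e^{250}$ for the parameters of their synthetic experiment. This leaves a basic question open:

> *How much harder is it to align a model against tail risk than against expected cost?*

### 1.1 Our Contributions

We show that the answer is a factor $K$ that grows at most linearly with the KL divergence spent by the risk-neutral policy.

**A reduction for all coherent risk measures.** Every optimal risk-averse policy is a rejection filter on the risk-neutral policy $p$, with acceptance rate $1/K$. We prove the sharp inequality $\sinh(\log K)-\log K\le\mathrm{KL}(p\|q)$ (Theorem 1). We also determine $K$ up to a universal constant on every instance (Proposition 1).

**Global optimality from few samples.** One batch of risk-neutral samples suffices to calibrate near-optimal filters for all coherent risk measures at once (Theorem 2). The guarantee concerns the original nonconvex objective and is uniform in the risk level. It covers unbounded costs and finitely many candidates, the two extensions proposed in [1].

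**Matching lower bounds.** The number of proposals per output is optimal on every instance, and the calibration size is optimal in the worst case, up to constants (Theorem 3).

**Limits of the reduction.** The overhead can be exponential for convex risk measures that are not coherent, and also for the regularized target of [1] (Proposition 3).

These results measure the additional cost of risk aversion. Risk-neutral alignment may itself be expensive, and we treat it as a subroutine.

### 1.2 Related Work

**Risk-averse generative alignment.** CVaR objectives for fine-tuning appear in [3, 2]. The threshold form of the optimal CVaR policy is due to [2, 1]. Both works solve a new alignment problem with a hinge-transformed cost, whereas we call a sampler for the original cost at the original temperature. Conformal methods calibrate a filter to keep a distortion risk below a given level [9], which differs from optimizing a KL-regularized objective.

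**Guarantees for alignment.** Risk-neutral samplers are analyzed in [6, 7], and total-variation guarantees such as those of [6] can be inserted into Theorem 2. The closest reduction is that of Moitra, Risteski and Rohatgi [8], who obtain convex low-dimensional rewards from linear tilts by rejection sampling. The CVaR hinge is a concave reward. Proposition 3 shows that such a reduction fails for a general hinge, so our argument has to use optimality.

**Techniques.** The proof of Theorem 1 treats the tail function of a likelihood ratio as a probability density. This device and its log-moment identity appear in Goc and Flamich [10], who bound a different quantity with a similar $\log(1+\mathrm{KL})$ gap. We also use their counting argument for selection procedures. Concavity of spectral risk in the distribution is standard [14]. Our unimodality argument is motivated by the convex-order property of log-concave projections [15]. The acceptance rule borrows the auxiliary height of slice sampling [16], and Lemma 4 is a relative deviation bound of the type in [17].

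## 2 Background

### 2.1 Diffusion Models and Risk-Neutral Alignment

A pretrained diffusion model generates a trajectory $x=(x_T,\dots,x_0)$ with law $q$. Let $c(x)=c(x_0)$ be a real-valued cost and let $\alpha>0$. Only Corollary 1 uses the Markov structure, so the other results apply to any generative model. We make one assumption throughout.

**Assumption 1.** $Z:=\mathbb E_q e^{-c/\alpha}<\infty$, and $p:=Z^{-1}e^{-c/\alpha}q$ satisfies $\mathrm{KL}(p\|q)<\infty$.

This holds whenever $c$ is bounded below, and it implies $\mathbb E_p|c|<\infty$. A *policy* is a trajectory law $\pi$ with $\mathrm{KL}(\pi\|q)<\infty$ and $\mathbb E_\pi|c|<\infty$. The risk-neutral objective $\mathbb E_\pi c+\alpha\mathrm{KL}(\pi\|q)$ is minimized by $p$, with value $-\alpha\log Z$.

### 2.2 Coherent Risk Measures

For $\beta\in[0,1)$, let $\mathrm{CVaR}_\beta[Y]=\inf_\eta\{\eta+\mathbb E(Y-\eta)^+/(1-\beta)\}$ [11]. Every law-invariant coherent risk measure on the bounded random variables of a standard atomless probability space has the form [12, 13]
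$$\rho[Y]=\sup_{\sigma\in\Sigma}\int_{[0,1)}\mathrm{CVaR}_\beta[Y]\,\sigma(d\beta),\tag{1}$$
where $\Sigma$ is a nonempty set of probability measures. We call $\rho$ *coherent* if it is given by (1) on integrable variables, and *spectral* if $\Sigma$ is a singleton. Examples include the mean–CVaR measure $(1-\lambda)\mathbb E+\lambda\mathrm{CVaR}_\beta$, entropic value-at-risk, mean–semideviation, and the essential supremum.

Let $\gamma\in[0,1]$ be the value of $\rho$ on a fair $\pm1$ coin. It vanishes only when $\rho=\mathbb E$. For mean–CVaR with $\beta\ge1/2$, it equals $\lambda$.

## 3 Risk-Averse Inference-Time Alignment

The risk-averse problem is
$$\min_\pi\ \mathcal R(\pi):=\rho_\pi[c]+\alpha\mathrm{KL}(\pi\|q).\tag{2}$$
A policy is *$\varepsilon$-optimal* if its objective is within $\alpha\varepsilon$ of the infimum. Define the *price of risk aversion* and its exponential by
$$\Delta:=\frac{\inf_\pi\mathcal R(\pi)+\alpha\log Z}{\alpha}\ge0,\qquad K:=e^\Delta .$$
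A function $w:\mathbb R\to[0,\infty)$ is *unimodal* if every set $\{w>s\}$ is an interval.

**Theorem 1 (Reduction to risk-neutral alignment).** *For every coherent $\rho$, problem (2) has a solution. Every solution has the form*
$$\pi^*(dx)=w\big(c(x)/\alpha\big)\,p(dx),\qquad w\text{ unimodal},\quad 0\le w\le K .$$
*Moreover,*
$$\sinh\Delta-\Delta\le \mathrm{KL}(p\|q),\qquad\text{and hence}\qquad K\le3\big(1+\mathrm{KL}(p\|q)\big).\tag{3}$$
*For every value of $\Delta$, some instance attains equality in the first inequality.*

The proof is in Appendix B. Accepting a trajectory from $p$ with probability $w/K$ produces an exact sample from $\pi^*$ after $K$ proposals on average. For nonnegative costs, $\mathrm{KL}(p\|q)\le\mathbb E_qc/\alpha$. With the base mean cost reported for the synthetic experiment of [1], the bound (3) is therefore about $10$.

**Proposition 1 (Size of the overhead).** *Let $\rho$ be coherent with $\gamma>0$.*

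*(a) Let $Q=\sup_y p\{y\le c\le y+\alpha/\gamma\}$. Then $1/(4Q)\le K\le e/Q$.*

*(b) $K^2\le12(1+\mathrm{Var}_p(c)/\alpha^2)$. If $K(a)$ denotes the overhead at temperature $a$, then*
$$\int_\alpha^{e\alpha}K(a)^2\,\frac{da}{a}\le12\big(1+\mathrm{KL}(p\|q)\big).$$

*(c) Every $1$-optimal policy satisfies $\gamma\,\mathbb E_\pi|c-\mathrm{median}_\pi(c)|\le\rho_\pi[c]-\mathbb E_\pi c\le8\alpha$.*

The proof is in Appendix C. Risk aversion concentrates the cost in a window of width $O(\alpha/\gamma)$, and $K$ is the effort needed to hit such a window under $p$. Up to constants, $K$ depends on the risk measure only through $\gamma$.

By (b), the overhead at a typical temperature is only $O(\sqrt{1+\mathrm{KL}(p\|q)})$. Linear growth does occur for every $\rho\ne\mathbb E$: if $c/\alpha$ is uniform on $[0,R]$ under $p$, then $K\ge\gamma R/4$ and $\mathrm{KL}(p\|q)\le R$.

## 4 Filter Calibration

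### 4.1 The One-Dimensional Problem

Let $Y=c/\alpha$, with law $P$ under $p$ and law $\pi_Y$ under $\pi$. Write $D(\mu)=\rho_\mu[Y]-\mathbb E_\mu Y$ for the risk premium of a law $\mu$ on $\mathbb R$. Since $\log(dp/dq)=-Y-\log Z$,
$$\mathcal R(\pi)=-\alpha\log Z+\alpha\big[D(\pi_Y)+\mathrm{KL}(\pi\|p)\big].\tag{4}$$
For any law $P'$ on $\mathbb R$, we therefore set
$$J_{P'}(\mu):=D(\mu)+\mathrm{KL}(\mu\|P'),\qquad\Delta(P'):=\inf_\mu J_{P'}(\mu).$$

Let $\widehat P$ be an empirical law of $N$ points. A *$\tau$-solution* is a unimodal function $\widehat w$ with $\mathbb E_{\widehat P}\widehat w=1$ such that both $J_{\widehat P}(\widehat w\widehat P)$ and $\log\sup\widehat w$ are at most $\Delta(\widehat P)+\tau$.

**Proposition 2 (Solving the empirical problem).** *A $0$-solution exists for every coherent $\rho$. For mean–CVaR, one can be found in $O(N\log N)$ operations. For any spectral $\rho$, a $\tau$-solution can be found in $\mathrm{poly}(N,1/\tau)$ operations, given values and supergradients of the function $\varphi$ in (5) below.*

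The proof is in Appendix D. We make no running-time claim for this step when $\rho$ is not spectral. In all cases it needs no further calls to the model.

### 4.2 Rejection Sampling with Eroded Level Sets

The calibration batch says little about extreme tails, which may dominate the risk. We therefore shrink each level set of $\widehat w$ from both ends before using it.

**Algorithm 1 (Calibrated rejection).**

*Input:* a risk-neutral sampler whose independent runs have law $\tilde p$, a risk measure $\rho$, a batch size $N$, and a tolerance $\tau$.

*Calibration (once).* Run the sampler $N$ times and record the scaled costs $Y_1,\dots,Y_N$. Compute a $\tau$-solution $\widehat w$ for their empirical law, and let $B=\sup\widehat w$.

*Generation.* Repeat until a trajectory is returned:

1. Draw $x\sim\tilde p$, $s\sim\mathrm{Unif}(0,B)$ and $U\sim\mathrm{Unif}(0,1)$. Set $y=c(x)/\alpha$ and $I=\{\widehat w>s\}$.
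2. Set $n_-=\#\{i:Y_i\in I,\,Y_i<y\}+U\cdot\#\{i:Y_i=y\}$ and $n_+=\#\{i:Y_i\in I\}-n_-$.
3. Return $x$ if $y\in I$ and $\min(n_-,n_+)\ge N\tau/(2\sqrt{Bs})$.

## 5 Theoretical Guarantees

### 5.1 End-to-End Sampling Guarantees

**Theorem 2 (Finite-sample global optimality).** *There is a universal constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$ and $\bar K\ge1$. Run Algorithm 1 with $\tau=\varepsilon/125$ and*
$$N\ge \frac{C\bar K}{\varepsilon^2}\log\frac{2\bar K}{\delta}.$$
*Suppose that either*
$$\text{(a) }\ \mathrm{KL}(\tilde p\|p)\le\frac{\varepsilon^2}{C\bar K}\qquad\text{or}\qquad\text{(b) }\ \mathrm{TV}(\tilde p,p)\le\frac{\varepsilon}{C\bar K}.$$
*Then, with probability at least $1-\delta$ over the batch, the following holds simultaneously for all coherent $\rho$ with $K\le\bar K$. Each output takes at most $2K$ proposals in expectation. In case (a), the output law is $\varepsilon$-optimal. In case (b), it is within total variation $\varepsilon$ of an $\varepsilon$-optimal policy.*

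The proof is in Appendix E. Erosion makes both tails of the true filtered law dominated by their empirical counterparts, up to normalization, and it costs only $O(\tau)$ in KL. The choice $\bar K=3(1+\mathrm{KL}(p\|q))$ covers every coherent risk measure.

Case (a) controls the risk of the actual output. A total-variation bound alone cannot do this for unbounded costs, or uniformly as $\beta\to1$.

As an example, consider risk-neutral SVDD [4]. At each step it draws $M$ candidates from the pretrained kernel and selects one with probability proportional to $e^{-\widehat V_{t-1}/\alpha}$. Assume these weights are integrable, and let $r_t(x_{t-1}\mid x_t)$ be the weight normalized to have conditional mean one. Let $\tilde p_M$ be the trajectory law of SVDD, and let $\tilde p_\infty=q\prod_t r_t$ be the law under exact resampling.

**Corollary 1 (Finitely many candidates).** *Case (b) of Theorem 2 applies to $\tilde p_M$ whenever*
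$$\mathrm{KL}(p\|\tilde p_\infty)+\frac1M\sum_t\mathbb E_p\,r_t\le\frac{2\varepsilon^2}{C^2\bar K^2}.$$

The proof is at the end of Appendix E. Neither term on the left involves the risk measure.

### 5.2 Lower Bounds

A *tilting oracle* takes any real $b$, chosen adaptively, and returns an independent sample from $p_b\propto e^{-bc}q$. It thus provides the pretrained model and risk-neutral alignment at every temperature. A *selection procedure* makes oracle calls, stops, and returns one of the samples it received.

**Theorem 3 (Optimality).**

*(a) For every instance and every coherent $\rho$, a selection procedure that samples from $p$ and has a $1$-optimal output law makes at least $e^{-8}K$ calls in expectation.*

*(b) Fix any coherent $\rho\neq\mathbb E$, any $\varepsilon\in(0,1)$, and a multiple $k$ of $3$ exceeding a universal constant. There is a family of instances with $K\le k$ for which the following holds. Suppose an algorithm accesses the model through a tilting oracle and, on each instance, calibrates an $\varepsilon$-optimal policy with probability at least $2/3$. Then on some instance, calibration and one output together take $\Omega(k\varepsilon^{-2}\log k)$ calls in expectation.*

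**Proposition 3 (Limits of the reduction).** *Let $\alpha=1$ and let $L$ be large. Each statement below holds on some instance with three cost values spanning an interval of length $2L$, so that $\mathrm{KL}(p\|q)\le2L$. Both concern selection procedures with a tilting oracle.*

*(a) For the law-invariant convex risk measure*
$$\rho=\max\{\mathbb E,\ \mathrm{CVaR}_{1/4}-L/3,\ \mathrm{CVaR}_{1/2}-L+1,\ \mathrm{CVaR}_{3/4}-L\},$$
*a $\frac1{32}$-optimal output requires at least $\frac{3}{4L}e^{L/32}$ calls in expectation.*

*(b) Take $\lambda=1$ and $\beta=1/2$. Sampling within total variation $1/4$ of the regularized target of [1], with threshold penalty $\frac\kappa2(\eta-L)^2$ and any $\kappa\ge1$, requires at least $e^{L/4}$ calls in expectation.*

The proofs are in Appendix F. On the instance in Proposition 3(b), the true CVaR optimum needs only $O(L)$ proposals. Regularizing the threshold can thus make sampling exponentially harder in this model.

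## 6 Conclusions

For coherent risk measures, risk-averse alignment can be carried out by filtering the output of a risk-neutral sampler. One quantity, the price of risk aversion, governs both the rejection rate and the calibration size, and its exponential is at most linear in the risk-neutral KL divergence. It remains open whether the empirical problem can be solved in polynomial time for every coherent risk measure.

# Appendix

## A Auxiliary Lemmas on the Risk Premium

Let $F_\mu$ be the distribution function of $\mu$. The tail-integral formula for CVaR gives
$$\mathrm{CVaR}_\beta[Y]-\mathbb EY=\int\varphi_\beta(F_\mu(y))\,dy,\qquad\varphi_\beta(u)=\min\Big\{u,\frac{\beta(1-u)}{1-\beta}\Big\}.$$
By (1),
$$D(\mu)=\sup_{\varphi\in\Phi}\int_{\mathbb R}\varphi(F_\mu(y))\,dy,\qquad\Phi=\Big\{\int\varphi_\beta\,\sigma(d\beta):\sigma\in\Sigma\Big\}.\tag{5}$$
Each $\varphi\in\Phi$ is continuous, concave and nonnegative, and vanishes at $0$ and $1$. We use (5) to define $D$ on all laws. Note that $\gamma=2\sup_\Phi\varphi(1/2)$.

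**Lemma 1.**

*(a) If $0<m\le1$, $mF_\nu\le F_\mu$ and $m(1-F_\nu)\le1-F_\mu$, then $mD(\nu)\le D(\mu)$. This applies in particular when $m\nu\le\mu$.*

*(b) If $\mu,\nu$ have the same finite mean and $\mathbb E_\nu(Y-\eta)^+\le\mathbb E_\mu(Y-\eta)^+$ for all $\eta$, then $D(\nu)\le D(\mu)$.*

*(c) $\gamma\,\mathbb E_\mu|Y-\mathrm{median}(\mu)|\le D(\mu)\le\gamma\,\mathrm{diam}(\mathrm{supp}\,\mu)$.*

*Proof.* (a) Pointwise, $F_\mu=mF_\nu+(1-m)u$ for some $u\in[0,1]$. Concavity and nonnegativity give $\varphi(F_\mu)\ge m\varphi(F_\nu)$.

(b) This follows from (1) and the definition of CVaR.

(c) Concavity gives $2\varphi(\frac12)\min(u,1-u)\le\varphi(u)\le2\varphi(\frac12)$. Also $\int\min(F_\mu,1-F_\mu)\,dy=\mathbb E_\mu|Y-\mathrm{median}(\mu)|$. ∎

**Lemma 2.** *Let $P$ be any law on $\mathbb R$ with finite mean.*

*(a) $J_P$ has a minimizer.*

*(b) Every minimizer has a unimodal density $w\le e^{\Delta(P)}$ with respect to $P$.*

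*(c) If $J_P(\mu)\le\Delta(P)+1$, then $D(\mu)\le8$.*

*Proof.* (a) Conditioning $P$ on a bounded interval shows that $\Delta(P)<\infty$. The divergence $\mathrm{KL}(\cdot\|P)$ has weakly compact sublevel sets. By (5) and Fatou's lemma, $D$ is weakly lower semicontinuous. The infimum is therefore attained.

(b) *Upper bound.* Let $\mu=wP$ be a minimizer, let $A=\{\log w>\Delta(P)\}$, and put $a=\mu(A)$. For $t\in(0,1)$, set $\mu_t=(1-t\mathbf 1_A)\mu/(1-ta)$. Lemma 1(a) gives $D(\mu_t)\le D(\mu)/(1-ta)$. Expanding $\mathrm{KL}(\mu_t\|P)$, we obtain
$$
\begin{aligned}
J_P(\mu_t)&\le\frac{\Delta(P)-t\int_A\log w\,d\mu+a(1-t)\log(1-t)}{1-ta}-\log(1-ta)\\
&=\Delta(P)-t\int_A\big(\log w-\Delta(P)\big)\,d\mu+O(t^2).
\end{aligned}
$$
Minimality forces $a=0$. Thus $w\le e^{\Delta(P)}$ almost everywhere, and $\mu$ has finite mean.

*Unimodality.* For rational $t>0$, let $I_t$ be the set of $y$ such that $\{w>t\}$ has positive $P$-mass in both $(-\infty,y]$ and $[y,\infty)$. These sets are nested intervals, and $I_t$ contains almost every point of $\{w>t\}$. It suffices to show that $w\ge t$ almost everywhere on $I_t$. Then $y\mapsto\sup\{t:y\in I_t\}$, with $\sup\emptyset=0$, is a unimodal version of $w$ obeying the same bound.

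Suppose not. Then there is a compact $A_2\subset I_t$ of positive mass on which $w\le s$ for some $s<t$. By the definition of $I_t$, there are bounded sets $A_1,A_3\subset\{w>t\}$ of positive mass lying strictly to the left and strictly to the right of $A_2$. Let $P_i=P(\cdot\mid A_i)$. Choose $\theta\in(0,1)$ so that $\omega=P_2-\theta P_1-(1-\theta)P_3$ annihilates affine functions.

For convex $f$, subtract its chord through $\min A_2$ and $\max A_2$, or a supporting line if these points coincide. The difference is nonpositive on $A_2$ and nonnegative on $A_1\cup A_3$, so $\int f\,d\omega\le0$. For small $u>0$, $\mu+u\omega$ is a probability measure, and Lemma 1(b) gives $D(\mu+u\omega)\le D(\mu)$.

Fix $s<s'<t'<t$. For small $u$, the new density stays below $s'$ on $A_2$ and above $t'$ on $A_1\cup A_3$. By convexity of $x\log x$, the KL term changes by at most $u\log(s'/t')<0$. This contradicts minimality.

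(c) If $\gamma=0$, then $D\equiv0$. Otherwise, let $\Xi$ be the nearest integer to $\gamma(Y-\mathrm{median}(\mu))$. Lemma 1(c) gives $\mathbb E_\mu|\Xi|\le D(\mu)+\frac12$. By Gibbs' inequality, the entropy of $\Xi$ satisfies
$$H(\Xi)\le\tfrac12\mathbb E_\mu|\Xi|+\log\sum_{j\in\mathbb Z}e^{-|j|/2}\le\tfrac12D(\mu)+2 .$$
Each conditional law $\mu_j=\mu(\cdot\mid\Xi=j)$ lives on an interval of length $1/\gamma$, so $\Delta(P)\le1+\mathrm{KL}(\mu_j\|P)$. Averaging over $j$ gives
$$\Delta(P)\le1+\mathrm{KL}(\mu\|P)+H(\Xi)\le3+J_P(\mu)-\tfrac12D(\mu).$$
Hence $D(\mu)\le8$. ∎

## B Proof of Theorem 1

**Structure.** For a policy $\pi$, let $w=d\pi_Y/dP$. Then
$$\mathrm{KL}(\pi\|p)=\mathrm{KL}(\pi_Y\|P)+\mathrm{KL}\big(\pi\,\|\,w(Y)p\big).$$
Conversely, if $wP$ minimizes $J_P$, then $w$ is bounded by Lemma 2, so $w(Y)p$ is a policy. By (4), $\Delta=\Delta(P)$, and the optimal policies are exactly the laws $w(Y)p$ for which $wP$ minimizes $J_P$. Lemma 2 now gives the first assertion.

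**The bound on $\Delta$.** Let $S=\log(dp/dq)=-Y-\log Z$ and $f(s)=e^sq(S\ge s)$. When $f(s)>0$, the law $q(\cdot\mid S\ge s)$ has bounded density with respect to $p$ and is a policy. Its cost never exceeds $-\alpha(s+\log Z)$, so neither does its risk. Its divergence from $q$ is $-\log q(S\ge s)$. Therefore $\Delta\le-\log f(s)$, and
$$f(s)\le\min(e^s,e^{-\Delta})\quad\text{for all }s.\tag{6}$$
On the other hand, $f(s)=\mathbb E_p[e^{-(S-s)}\mathbf 1\{S\ge s\}]$. Thus $f$ is the density of $S-E$, where $S$ is drawn under $p$ and $E$ is an independent standard exponential variable. Its mean is $\mathrm{KL}(p\|q)-1$.

Let $s_0=e^\Delta-1-\Delta$ and $f_0(s)=\min(e^s,e^{-\Delta})\mathbf 1\{s\le s_0\}$. This is a probability density. By (6), $(s-s_0)(f(s)-f_0(s))\ge0$ for all $s$. Integrating gives
$$\mathrm{KL}(p\|q)-1\ge\int sf_0(s)\,ds=-\Delta-e^{-\Delta}+\tfrac12e^{-\Delta}(e^\Delta-1)^2=\sinh\Delta-\Delta-1 .$$
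This proves the first inequality in (3). For the second, note that
$$(\sinh\Delta-\Delta)-\Big(\frac K3-1\Big)=\frac K6-\frac1{2K}-\log K+1 .$$
On $K\ge1$, the right side is smallest at $K=3+\sqrt6$, where it exceeds $0.1$.

**Sharpness.** Given a number $\Delta\ge0$, define $f_0$ as above and choose $q$ and $S$ with $q(S\ge s)=e^{-s}f_0(s)$. Then $\mathbb E_qe^S=\int f_0=1$. Take $c=-\alpha S$ and $\rho=\operatorname{ess\,sup}$. A policy of risk $-\alpha s$ is supported on $\{S\ge s\}$, so its objective is at least $-\alpha\log f_0(s)\ge\alpha\Delta$. The policy $q$ attains this value. The price of this instance is therefore $\Delta$, and $f=f_0$ gives equality. ∎

## C Proof of Proposition 1

(a) Condition $P$ on an interval of length $1/\gamma$. Lemma 1(c) gives $\Delta\le1+\log(1/Q)$. Conversely, let $\mu$ be a minimizer with median $m$. By Lemma 1(c) and the Gibbs variational principle,
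$$\Delta\ge\gamma\,\mathbb E_\mu|Y-m|+\mathrm{KL}(\mu\|P)\ge-\log\mathbb E_Pe^{-\gamma|Y-m|}\ge-\log\Big(2Q\sum_{j\ge0}e^{-j}\Big)\ge-\log(4Q).$$

(b) By (6), $S-E$ has density at most $1/K$. Among such densities, the uniform law on an interval of length $K$ has the least variance. Hence $K^2/12\le\mathrm{Var}_p(c)/\alpha^2+1$.

For $0<b<1/\alpha$, the cost has all moments under $p_b\propto e^{-bc}q$, and
$$\frac{d}{db}\mathrm{KL}(p_b\|q)=b\,\mathrm{Var}_{p_b}(c).$$
By dominated convergence, $\mathrm{KL}(p_b\|q)\to\mathrm{KL}(p\|q)$ as $b\uparrow1/\alpha$. Substituting $b=1/a$ gives $\int_\alpha^{e\alpha}a^{-3}\mathrm{Var}_{p_{1/a}}(c)\,da\le\mathrm{KL}(p\|q)$. Integrating the variance bound proves the claim.

(c) By (4) and data processing, $J_P(\pi_Y)\le\Delta+1$. Apply Lemmas 2(c) and 1(c). ∎

## D Proof of Proposition 2

Existence follows from Lemma 2 applied to $\widehat P$.

**Mean–CVaR.** Let $g_\eta(y)=\lambda[\eta-y+(y-\eta)^+/(1-\beta)]$, which is convex and nonnegative. Then $D(\mu)=\inf_\eta\mathbb E_\mu g_\eta$. The Gibbs principle gives
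$$e^{-\Delta(\widehat P)}=\sup_\eta\widehat Z(\eta),\qquad\widehat Z(\eta)=\mathbb E_{\widehat P}e^{-g_\eta}.$$
The function $\widehat Z$ is convex between consecutive sample points, nondecreasing to the left of the sample, and nonincreasing to its right. It is thus maximized at a sample point, as observed for $\lambda=1$ in [1]. After sorting, prefix sums evaluate all these points in $O(N)$ operations. At a maximizer, $\widehat w=e^{-g_\eta}/\widehat Z(\eta)$ is a $0$-solution.

**Spectral measures.** Let $y_1<\dots<y_n$ be the distinct sample points, with masses $\widehat P_i\ge1/N$. In terms of cumulative masses $0=F_0\le\dots\le F_n=1$,
$$J_{\widehat P}=\sum_{i=1}^{n-1}(y_{i+1}-y_i)\varphi(F_i)+\sum_{i=1}^n(F_i-F_{i-1})\log\frac{F_i-F_{i-1}}{\widehat P_i}.$$
Dynamic programming minimizes this over $F_i\in\{0,1/R,\dots,1\}$ in $O(nR^2)$ operations.

To bound the grid error, take an exact minimizer $F$ and put $m=1-2/R$. Define $F_i'$ by clipping $(F_i-1/R)/m$ to $[0,1]$ and rounding to the nearest grid point. Then $mF'\le F$ and $m(1-F')\le1-F$. By Lemmas 1(a) and 2(c), the premium increases by $O(1/R)$. Each mass changes by at most $4/R$, so the KL term changes by $O(N\log(NR)/R)$. Thus some $R=\mathrm{poly}(N,1/\tau)$ gives a grid solution $\mu$ with $J_{\widehat P}(\mu)\le\Delta(\widehat P)+\tau$.

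Now let $F_i$ denote the cumulative masses of $\mu$, and let $y_a,y_b$ be its extreme support points. For $a\le j\le b$, define
$$g(y_j)=\sum_{i=a}^{b-1}(y_{i+1}-y_i)\big[\varphi(F_i)+\varphi'(F_i)(\mathbf 1\{j\le i\}-F_i)\big],$$
where $\varphi'$ is a fixed choice of supergradient. Set $g=+\infty$ at the other sample points.

By concavity, $D(\nu)\le\mathbb E_\nu g$ for every law $\nu$ on the sample, with equality at $\mu$. Taking point masses shows that $g\ge0$. The successive slopes of $g$ are $-\varphi'(F_j)$, which are nondecreasing. Let $\widehat Z=\mathbb E_{\widehat P}e^{-g}$ and $\widehat w=e^{-g}/\widehat Z$, interpolated linearly and set to zero outside $[y_1,y_n]$. Then $\widehat w$ is unimodal, $\sup\widehat w\le1/\widehat Z$, and
$$J_{\widehat P}(\widehat w\widehat P)\le-\log\widehat Z\le\mathbb E_\mu g+\mathrm{KL}(\mu\|\widehat P)=J_{\widehat P}(\mu).$$
So $\widehat w$ is a $\tau$-solution. ∎

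## E Proofs of Theorem 2 and Corollary 1

For $B\ge1$, define the metric
$$d_B(P,P')=\sup_{I\text{ interval}}\Big|\sqrt{1+BP(I)}-\sqrt{1+BP'(I)}\Big|.$$
It is nondecreasing in $B$. The map $x\mapsto\sqrt{1+Bx}$ is $B/2$-Lipschitz on $[0,1]$, and $x\mapsto\sqrt{1+Bx^2}$ is $\sqrt B$-Lipschitz. Since $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P'\|P)$, we have
$$d_B(P,P')\le\min\Big\{\tfrac B2\mathrm{TV}(P,P'),\ \sqrt{B\,\mathrm{KL}(P'\|P)}\Big\}.\tag{7}$$

In the next two lemmas, $P$ is an arbitrary law on $\mathbb R$. Let $w$ be unimodal with $\mathbb E_Pw=1$ and $B=\sup w<\infty$. For $0<s<B$ and $u\in[0,1]$, put
$$I_s=\{w>s\},\qquad\theta_s=\frac{\tau}{2\sqrt{Bs}},\qquad\ell_{s,u}(y)=P\big(I_s\cap(-\infty,y)\big)+uP(\{y\}).$$
With $U\sim\mathrm{Unif}(0,1)$, define
$$\chi_s(y)=\mathbf 1_{I_s}(y)\,\Pr\big\{\theta_s\le\ell_{s,U}(y)\le P(I_s)-\theta_s\big\},\qquad v=\int_0^B\chi_s\,ds .$$
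We call $v$ the *erosion* of $(w,P)$. Algorithm 1 accepts a proposal of scaled cost $y$ with probability $v(y)/B$, where $v$ is the erosion of $(\widehat w,\widehat P)$.

**Lemma 3 (Transfer).** *Suppose $\tau\le1/6$, $D(wP)\le8$ and $d_B(P,P')\le\tau/10$. Then $m:=\mathbb E_{P'}v\in[1-3\tau,1]$, and*
$$J_{P'}(vP'/m)\le J_P(wP)+60\tau .$$

*Proof. Step 1: intervals within a level set.* Let $I\subset I_s$ be an interval. Markov's inequality gives $P(I)\le1/s$, so $x:=\sqrt{1+BP(I)}\in[1,\sqrt{2B/s}]$. With $t=\tau/10$,
$$|P'(I)-P(I)|\le\frac{t(2x+t)}B\le\frac{3\sqrt2\,t}{\sqrt{Bs}}\le\theta_s .$$
For fixed $u$, the function $\ell_{s,u}$ is nondecreasing on $I_s$. Hence $\chi_s$ is an average of indicators of subintervals of $I_s$. For every interval $A$, it follows that
$$\big|\mathbb E_{P'}[\chi_s\mathbf 1_A]-\mathbb E_P[\chi_s\mathbf 1_A]\big|\le\theta_s.\tag{8}$$

*Step 2: tails.* By the randomized probability integral transform, $(y,u)\mapsto\ell_{s,u}(y)$ maps $P|_{I_s}\otimes\mathrm{Unif}(0,1)$ to Lebesgue measure on $[0,P(I_s)]$. Therefore $\mathbb E_P\chi_s=(P(I_s)-2\theta_s)^+$.

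Let $A$ be a half-line $(-\infty,y]$ or $(y,\infty)$. If $P(I_s\cap A)<\theta_s$, then $\chi_s$ vanishes everywhere on $A$. Otherwise, the same transform gives $\mathbb E_P[\chi_s\mathbf 1_A]\le P(I_s\cap A)-\theta_s$. In either case, using (8) in the second,
$$\mathbb E_{P'}[\chi_s\mathbf 1_A]\le P(I_s\cap A).\tag{9}$$
Letting $A\uparrow\mathbb R$ in (9), and taking $A=\mathbb R$ in (8), gives
$$P(I_s)-3\theta_s\le\mathbb E_{P'}\chi_s\le P(I_s).\tag{10}$$
Since $\int_0^B\theta_s\,ds=\tau$, integrating (10) yields $m\in[1-3\tau,1]$. Integrating (9) verifies the hypothesis of Lemma 1(a) for $\nu=vP'/m$ and $\mu=wP$. Thus
$$D(\nu)\le D(\mu)/m\le D(\mu)+48\tau .$$

*Step 3: entropy.* Let $\psi(x)=x\log(B/x)$. It is nonnegative on $[0,B]$, and $\psi'(s)=\log(B/s)-1$ is decreasing. Because $0\le\chi_s\le1$ and $\int_0^B\chi_s\,ds=v$, we have pointwise
$$\psi(v)=\int_0^v\psi'(s)\,ds\ge\int_0^B\psi'(s)\chi_s\,ds .$$
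Taking expectations and using (10),
$$\mathbb E_{P'}\psi(v)\ge\int_0^B\psi'(s)P(I_s)\,ds-3\int_0^B\theta_s\log\frac Bs\,ds=\mathbb E_P\psi(w)-6\tau .$$
Now $\mathrm{KL}(\mu\|P)=\log B-\mathbb E_P\psi(w)$. Since $m\le1$ and $-\log m\le6\tau$,
$$\mathrm{KL}(\nu\|P')=\log B-\log m-\frac{\mathbb E_{P'}\psi(v)}m\le\mathrm{KL}(\mu\|P)+12\tau .$$
Adding the bound from Step 2 completes the proof. ∎

**Lemma 4 (Concentration).** *There is a universal $C_0$ such that, for $t,\delta\in(0,1)$, the empirical law $\widehat P$ of $N\ge C_0Bt^{-2}\log(2B/\delta)$ independent samples from $P$ satisfies $d_B(P,\widehat P)\le t$ with probability at least $1-\delta$.*

*Proof.* Round $B$ up to an integer. Preimages of intervals under a quantile function are intervals, so we may assume that $P$ is uniform on $[0,1]$. Divide $[0,1]$ into $B$ equal cells. Put $\Lambda=\log(4B^2/\delta)$, and take $C_0$ large enough that $N\ge B\Lambda$.

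By Bernstein's inequality, except with probability $2B^2e^{-\Lambda}$, every union $A$ of consecutive cells satisfies
$$|\widehat P(A)-P(A)|\le3\sqrt{P(A)\Lambda/N}.$$
In particular, each cell count $N_j$ is at most $4N/B$.

Conditionally on the counts, apply the Dvoretzky–Kiefer–Wolfowitz inequality within each cell. Except with probability $2Be^{-\Lambda}$, every subinterval $I$ of every cell $j$ satisfies $|N\widehat P(I)-N_jBP(I)|\le\sqrt{2N_j\Lambda}$. Together with the first bound, this gives $|\widehat P(I)-P(I)|\le6\sqrt{\Lambda/(NB)}$.

Any interval $I$ consists of consecutive cells and at most two such pieces. Hence
$$|\widehat P(I)-P(I)|\le15\sqrt{\frac{\Lambda}{NB}}\,\sqrt{1+BP(I)} .$$
It follows that $d_B(P,\widehat P)\le15\sqrt{B\Lambda/N}\le t$. ∎

**Proof of Theorem 2.** Let $P$ and $\tilde P$ be the laws of $Y$ under $p$ and $\tilde p$. For $C$ large enough, (7) gives $d_{2\bar K}(P,\tilde P)\le\tau/20$. By Lemma 4, $d_{2\bar K}(\tilde P,\widehat P)\le\tau/20$ with probability at least $1-\delta$. This event does not depend on $\rho$. On it, $\widehat P$ is within $\tau/10$ of both $P$ and $\tilde P$. Fix any coherent $\rho$ with $K\le\bar K$.

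By Lemma 2, a minimizer of $J_P$ satisfies the hypotheses of Lemma 3 with $P'=\widehat P$. Hence $\Delta(\widehat P)\le\Delta+60\tau$. Every $\tau$-solution therefore satisfies
$$J_{\widehat P}(\widehat w\widehat P)\le\Delta+61\tau,\qquad B\le e^{61\tau}K\le2\bar K,\qquad D(\widehat w\widehat P)\le8,$$
where the last bound is Lemma 2(c).

Let $v$ be the erosion of $(\widehat w,\widehat P)$. Define $\widehat\pi\propto v(Y)\tilde p$, which is the output law, and $\pi^\circ\propto v(Y)p$. Both have bounded costs, since $v$ vanishes outside the range of the batch. Applying Lemma 3 from $\widehat P$ to $\tilde P$ and to $P$ gives
$$D(\widehat\pi_Y)+\mathrm{KL}(\widehat\pi\|\tilde p)\le\Delta+121\tau,\qquad D(\pi^\circ_Y)+\mathrm{KL}(\pi^\circ\|p)\le\Delta+121\tau.\tag{11}$$
The acceptance probability is
$$\frac{\mathbb E_{\tilde P}v}{B}\ge\frac{(1-3\tau)e^{-61\tau}}K\ge\frac1{2K}.$$
This proves the bound on the number of proposals and shows that $\widehat\pi\le2K\tilde p$.

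*Case (a).* Let $h=\log(d\tilde p/dp)$, $\zeta=\mathrm{KL}(\tilde p\|p)$ and $g=h+e^{-h}-1\ge0$. Then $\mathbb E_{\tilde p}g\le\zeta$. For $h\ge0$, differentiation shows that $(1-e^{-h})^2\le2g$. Thus $h\le g+\sqrt{2g}$ for every real $h$, and
$$\mathrm{KL}(\widehat\pi\|p)-\mathrm{KL}(\widehat\pi\|\tilde p)=\mathbb E_{\widehat\pi}h\le2K\zeta+2\sqrt{K\zeta}\le\tau$$
for $C$ large enough. By (11) and (4), $\widehat\pi$ is $\varepsilon$-optimal.

*Case (b).* By (11) and (4), $\pi^\circ$ is $\varepsilon$-optimal. Moreover,
$$\mathrm{TV}(\widehat\pi,\pi^\circ)\le\frac{\int v(Y)\,|d\tilde p-dp|}{\mathbb E_{\tilde P}v}\le4K\,\mathrm{TV}(\tilde p,p)\le\varepsilon .\qquad∎$$

**Proof of Corollary 1.** Fix the current state and write $r=r_t(\cdot\mid x_t)$. By symmetry among the candidates, as computed in [1], the SVDD kernel has density
$$r(z)\,\mathbb E\frac{M}{r(z)+\sum_{i=1}^{M-1}r(Z_i)}$$
with respect to the pretrained kernel, where the $Z_i$ are independent draws from that kernel. By Jensen's inequality, this is at least $r(z)/(1+r(z)/M)\ge r(z)e^{-r(z)/M}$. Multiplying over the steps gives
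$$\mathrm{KL}(p\|\tilde p_M)\le\mathrm{KL}(p\|\tilde p_\infty)+\frac1M\sum_t\mathbb E_pr_t .$$
Pinsker's inequality finishes the proof. ∎

## F Proofs of Theorem 3 and Proposition 3

Suppose a selection procedure makes $n$ calls in expectation and has output law $\pi$. The probability that it outputs a point of $A$ is at most the expected number of its samples that lie in $A$. Each call is chosen before its answer is seen, so, as in [10, Theorem A.2],
$$\pi(A)\le n\sup_bp_b(A),\tag{12}$$
where $b$ ranges over the values that the procedure may use.

**Proof of Theorem 3(a).** By (12), $\pi\le np$, so $\mathrm{KL}(\pi_Y\|P)\le\log n$. Lemma 2(c) gives $\Delta\le J_P(\pi_Y)\le8+\log n$. ∎

**Proof of Theorem 3(b).** Take outcomes $i\in\{1,\dots,k\}$ with costs $c(i)=\alpha Li$. For each $j\in(k/3,2k/3]$, choose the pretrained law so that the risk-neutral law is
$$P_j(i)\propto e^{2\varepsilon\mathbf 1\{i=j\}}.$$
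The point mass at $j$ shows that $\Delta\le-\log P_j(j)\le\log k$.

Let $\mu$ be $\varepsilon$-optimal on instance $j$. By Lemma 1(c), all but $(1+\log k)/(\gamma L)$ of its mass lies at one point. Choose $L$ so large that this forces the entropy bound $H(\mu)\le\varepsilon/4$. Then
$$-\log P_j(j)+\varepsilon\ge\mathrm{KL}(\mu\|P_j)=-\log P_j(j)+2\varepsilon(1-\mu(j))-H(\mu),$$
so $\mu(j)\ge3/8$. The first output therefore equals $j$ with probability at least $1/4$. Suppose the expected number of calls is at most $n$ on every instance. After truncating the algorithm at $8n$ calls, this probability is still at least $1/8$.

Compare with the null instance, whose risk-neutral law is uniform. There, some $j\in(k/3,2k/3]$ is output with probability at most $3/k$. Every tilt of the null instance has monotone weights, so it gives this $j$ a mass $a\le3/k$.

The same tilt of instance $j$ multiplies the weight of $j$ by $1+u$, where $u=e^{2\varepsilon}-1\le7\varepsilon$. Its KL divergence from the null tilt is at most the $\chi^2$ divergence
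$$\frac{u^2a(1-a)}{(1+ua)^2}\le\frac{147\varepsilon^2}k .$$
The chain rule and data processing now give
$$8n\cdot\frac{147\varepsilon^2}{k}\ge\frac18\log\frac k3-\log2 ,$$
which proves the claim. ∎

**Proof of Proposition 3(a).** Let the costs be $-L,0,L$. Choose $q$ so that $p$ has masses $(\frac{1-p_\circ}2,p_\circ,\frac{1-p_\circ}2)$, where $p_\circ=e^{-L/32}$. Since $\cosh\ge1$, every tilt gives the middle point mass at most $p_\circ$. As $\alpha=1$, identity (4) still holds, with $D=\rho-\mathbb E\ge0$.

The symmetric law with middle mass $1/L$ has $D=0$, and its divergence from $p$ is at most $1/32$. A $\frac1{32}$-optimal law, with masses $(a_-,z,a_+)$, therefore has $D\le1/16$ and divergence at most $1/16$. Pinsker's inequality gives $a_\pm\ge1/4$ for large $L$.

Write $x=L(a_+-a_-)$ for its mean. Then
$$\mathrm{CVaR}_{3/4}=L,\qquad\mathrm{CVaR}_{1/4}=\frac{4x+L}3,\qquad\mathrm{CVaR}_{1/2}-x\ge2L\min(a_-,a_+)=L(1-z)-|x|.$$
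Hence
$$\tfrac1{16}\ge D\ge\max\{-x,\ x/3,\ 1-Lz-|x|\}.$$
It follows that $|x|\le3/16$ and $z\ge3/(4L)$. Now apply (12) to the middle point. ∎

**Proof of Proposition 3(b).** Let the costs be $0,L,2L$, with $q\propto(e^{-3L/2},e^{-L},1)$. The regularized target of [1] is proportional to $e^{-2(c-\eta)^+}q$, where $\eta$ minimizes
$$\eta-\log\mathbb E_qe^{-2(c-\eta)^+}+\frac\kappa2(\eta-L)^2 .$$
The first two terms together are $1$-Lipschitz in $\eta$, so $|\eta-L|\le1/\kappa\le1$. The unnormalized target weights are thus $e^{-3L/2}$, at least $e^{-L-2}$, and at most $e^{-2L+2}$. For large $L$, the middle point has target mass at least $3/4$, so it must have output mass at least $1/2$.

By the arithmetic–geometric mean inequality, every tilt gives the middle point mass at most
$$\frac{e^{-L}}{2\sqrt{e^{-3L/2}}}=\frac12e^{-L/4}.$$
The claim follows from (12). ∎
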